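# Heavy tails and minimax rates for the least-squares reward in inverse entropy-regularized reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy-regularized expert determines its reward only up to shaping. Belomestny, Naumov, Rubtsov and Samsonov remove this ambiguity by selecting the compatible reward $R_{\rm LS}$ of least $L_2$ norm under the stationary law of the expert. We ask whether this reward is bounded when the log-policy is. It need not be. We characterize the critical moment $p_\gamma=2/(1-\theta_\gamma)$ of $R_{\rm LS}$ by a finite-dimensional variational problem that involves only the discount factor $\gamma$. We have $\theta_\gamma=1$ exactly when $\gamma\le\sqrt2-1$, and $\theta_\gamma\asymp\sqrt{1-\gamma}$. The same number governs estimation. From $N$ steps of a rapidly mixing expert in a finite environment, the minimax squared error is $(|\mathsf S||\mathsf A|/N)^{\theta_\gamma+o(1)}$. A plug-in estimator attains this rate with no lower bound on state or action probabilities. Knowing the transition kernel does not improve the exponent of $N$. In particular, no estimator of $R_{\rm LS}$ has sample complexity polynomial in the usual problem parameters.

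## 1. Introduction

In inverse reinforcement learning (IRL), one observes an expert in a Markov decision process and looks for a reward that accounts for its decisions. If the expert is entropy-regularized with temperature $\lambda$ and follows the policy $\pi$, then $r=\lambda\log\pi$ is one such reward. The others arise from $r$ by potential shaping [4, 12], so a statistical theory must first choose a representative.

Belomestny, Naumov, Rubtsov and Samsonov [3] choose the representative $R_{\rm LS}$ of least norm in $L_2(\rho)$, where $\rho$ is the stationary state–action law. It is an orthogonal projection of $r$, so an error in $r$ is not amplified. The projection itself depends on $\rho$, however, and a trajectory carries little information about the rare states. It therefore matters how much of the norm of $R_{\rm LS}$ such states can carry.

This leads to the question studied here: *how many moments does the least-squares reward have?* The answer depends on the discount factor, and it determines the minimax rate of estimation.

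**Literature overview.** The closest work is [3]. It gives fast rates for a reconstruction that uses the exact projection, and a lower bound for rewards with a fixed shaping function, which is a different target from $R_{\rm LS}$. Its computable estimator is analysed for smooth transition densities, with constants that depend on inverse Gram matrices. Related representatives are the divergence-free rewards of [8] and the minimal canonicalisations of [15].

Other statistical results concern different targets. Statewise affine normalizations are treated in [17, 18], where the efficiency theory of [18] assumes densities bounded away from zero. Fast rates without uniform coverage are proved in [14] for finite-dimensional linear reward classes. Our normal equations are those of Bellman residual minimization; see [1, 13]. We know of no earlier result on the higher moments of $R_{\rm LS}$, or of a rate exponent for it that depends on $\gamma$.

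The method borrows from elliptic regularity theory. Meyers [11] showed that energy minimizers are slightly more than square integrable, and staircase constructions limit the possible gain [2, 6]. We test an equation against $|f|^{p-2}f$, as in the theory of $L_p$-dissipativity [5], and our ladder models play the role of the staircases. A tail index defined as the root of a moment equation also recalls [7, 9]. Here the test-function bound and the ladder construction turn out to meet at the same exponent.

**Main contributions.**

(i) We find the critical moment $p_\gamma=2/(1-\theta_\gamma)$. For $p<p_\gamma$, the $L_p$ norm of $R_{\rm LS}$ is bounded independently of the state space and the dynamics. For $p>p_\gamma$ it can be infinite, even for a uniformly ergodic expert with bounded log-policy.

(ii) We locate the transition at $\gamma=\sqrt2-1$ and prove that $\frac17\sqrt{1-\gamma}\le\theta_\gamma\le3\sqrt{1-\gamma}$.

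(iii) We show that a tuning-free estimator has risk $(|\mathsf S||\mathsf A|/N)^{\theta_\gamma}$, up to logarithms and a factor polynomial in the horizon and the mixing time.

(iv) We prove that this exponent is optimal, and that the exponent of $N$ remains optimal when the dynamics are known.

**Paper organization.** Section 2 recalls the least-squares reward. Section 3 defines $\theta_\gamma$ and states the moment bounds. Section 4 contains the statistical results. Appendices A–C give the proofs, and Appendix D discusses the scope of the results.

**Notation.** We write $H=1/(1-\gamma)$, and $\mathcal H$ for Shannon entropy. For real $u\ne0$ and complex $z$, put $u^{\langle z\rangle}=\operatorname{sgn}(u)|u|^z$, and put $0^{\langle z\rangle}=0$. The norm $\|\cdot\|_p$ is taken under the relevant stationary law, and $\|\cdot\|_\nu$ is the norm of $L_2(\nu)$. The letters $c,C$ denote positive constants that may change between lines.

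## 2. The canonical least-squares reward

Fix $\gamma\in(0,1)$ and $\lambda>0$. A *model* consists of a standard Borel state space $\mathsf S$, a finite action set $\mathsf A$, a transition kernel $\mathrm P$, a strictly positive policy $\pi$ and an invariant state law $d$. Every such policy is soft-optimal for $r=\lambda\log\pi$.

Let $\rho=d\otimes\pi$, and let $\mu$ be the law of a stationary transition $(S,A,S')$. The shaping operator and its adjoint are
$$
\mathcal Mf(s,a)=f(s)-\gamma\mathrm Pf(s,a),\qquad
\mathcal M^*g(s)=\mathbb E[g(S,A)\mid S=s]-\gamma\,\mathbb E[g(S,A)\mid S'=s].
$$
Since $S$ and $S'$ both have law $d$, these operators have norm at most $2$ on every $L_p$, and $\|\mathcal Mf\|_\rho\ge(1-\gamma)\|f\|_d$. Thus $\mathcal L:=\mathcal M^*\mathcal M\succeq(1-\gamma)^2$ on $L_2(d)$.

The compatible rewards are the functions $r+\mathcal Mf$. The one of least norm [3, Definition 3.2] is
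$$
R_{\rm LS}=r+\mathcal Mf_{\rm LS},\qquad f_{\rm LS}=-\mathcal L^{-1}\mathcal M^*r. \tag{2.1}
$$
It satisfies $\mathcal M^*R_{\rm LS}=0$. Equivalently, $R_{\rm LS}=(\mathrm{Id}-\Pi)r$, where $\Pi=\mathcal M\mathcal L^{-1}\mathcal M^*$ is an orthogonal projector.

These definitions make sense for any law of $(S,A,S')$ whose first and third marginals agree. If its policy has zeros, all functions are taken on the support of $\rho$.

## 3. Integrability of the least-squares reward

### 3.1. The critical exponent

**Definition 3.1.** A *configuration* is a real random variable $U$ with $\mathbb EU^2\le1$, together with a $\sigma$-field $\mathcal G$. For $|\theta|<1$, set
$$
x(\theta)=\mathbb E\big[U^{\langle1+\theta\rangle}\mid\mathcal G\big],\qquad
F(\theta)=\mathbb E\big[(1-\gamma x(-\theta))(1-\gamma x(\theta))\big].
$$
Let $\kappa(\theta)$ be the infimum of $F(\theta)$ over all configurations, and define
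$$
\theta_\gamma=\sup\{\theta\in[0,1):\kappa(\theta)\ge0\},\qquad p_\gamma=\frac2{1-\theta_\gamma}.
$$

The next statement reduces this problem to finitely many parameters and shows that $\kappa$ changes sign at most once on $[0,1)$.

**Proposition 3.2.** *The infimum $\kappa(\theta)$ is unchanged if $\mathcal G$ is generated by a variable $B$ with two values and $U$ takes at most three values given $B$. The function $\kappa$ is even and concave, with $\kappa(0)=(1-\gamma)^2$. Consequently,*
$$
\kappa(\theta)\ge(1-\gamma)^2(1-\theta/\theta_\gamma),\qquad0\le\theta<\theta_\gamma. \tag{3.1}
$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.3.** *We have $\theta_\gamma=1$ if and only if $\gamma\le\sqrt2-1$. For every $\gamma\in(0,1)$,*
$$
\tfrac17\sqrt{1-\gamma}\le\theta_\gamma\le3\sqrt{1-\gamma}.
$$

*Proof.* See Appendix A.3. ∎

### 3.2. Sharp moment bounds

**Theorem 3.4.** *(i) Let $0\le\theta<\theta_\gamma$ and $p=2/(1-\theta)$. For every law of $(S,A,S')$ with equal first and third marginals,*
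$$
\max\{\|f_{\rm LS}\|_p,\|R_{\rm LS}\|_p\}\le\frac{5\|r\|_p}{\kappa(\theta)}\le\frac{5\lambda(\log|\mathsf A|+p)}{\kappa(\theta)}. \tag{3.2}
$$
*(ii) For every $p>p_\gamma$, there is a uniformly geometrically ergodic model with countably many states, $32$ actions and $\inf_{s,a}\pi(a\mid s)>0$, such that $R_{\rm LS}\notin L_p(\rho)$.*

*Proof.* See Appendix A.4 for (i) and Appendix C.3 for (ii). ∎

For long horizons, the least-squares representative of a bounded reward may therefore have only $2+O(\sqrt{1-\gamma})$ moments.

**Remark 3.5.** The following informal picture explains the mechanism. Level $n$ of a ladder has stationary mass proportional to $16^{-n}$. The action "wait" keeps the level with probability $\gamma$. The action "climb" raises it with probability $1/(4\gamma)$. Failures lead back to a root.

Climbing has zero shaping residual when $f(n+1)=4f(n)$, which is exactly the growth at the border of square integrability. Waiting penalizes this growth only by the factor $(1-\gamma^2)^2$. If the expert climbs with probability of order $1-\gamma$, the least-squares compromise is $f(n)\approx4^{(1-\theta)n}$ with $\theta\asymp\sqrt{1-\gamma}$. In a general configuration, $\mathcal G$ represents the action and $U^{-2}$ the factor by which a transition changes the stationary mass.

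## 4. Statistical guarantees under Markov sampling

In this section $\mathsf S$ is finite, and states of zero stationary mass are ignored. The estimator knows $\mathsf S$, $\mathsf A$, $\gamma$ and $\lambda$.

**Assumption 4.1.** The observations $Z_t=(S_t,A_t)$, $1\le t\le N$, form a stationary trajectory of the model. For some integer $\tau\ge1$, their transition kernel $Q$ satisfies
$$
\sup_z\|Q^n(z,\cdot)-\rho\|_{\rm TV}\le4^{-\lfloor n/\tau\rfloor},\qquad n\ge1.
$$

### 4.1. Plug-in reconstruction and an upper bound

We close the trajectory into a cycle. The empirical transition law then has equal first and third marginals, so Theorem 3.4(i) applies to it for every sample.

> **Algorithm 1** (Cyclic plug-in reconstruction)
>
> 1. Set $S_{N+1}:=S_1$, and let $\widehat\mu$ be the empirical law of $(S_t,A_t,S_{t+1})$, $1\le t\le N$.
> 2. Form its marginals $\widehat d,\widehat\rho$, its policy $\widehat\pi$ and its kernel $\widehat{\mathrm P}$. Put $\widehat r=\lambda\log\widehat\pi$.
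> 3. On visited pairs, let $\widehat R$ be the least-squares reward (2.1) of $\widehat\mu$. Elsewhere set $\widehat R=0$.

**Theorem 4.2.** *Under Assumption 4.1, if $N\ge|\mathsf S||\mathsf A|$, then*
$$
\mathbb E\|\widehat R-R_{\rm LS}\|_\rho^2\le\frac{C\lambda^2\tau\log^4(eN)}{(1-\gamma)^6}\left(\frac{|\mathsf S||\mathsf A|}N\right)^{\theta_\gamma},
$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

### 4.2. Minimax lower bound

**Theorem 4.3.** *Let $\theta\in(\theta_\gamma,1)$ or $\theta=1$. There are constants $c,C,\tau_0$, depending only on $\gamma$ and $\theta$, with the following property. Suppose that the integers $n_S,n_A,N$ satisfy*
$$
n_A\ge32,\qquad n_S\ge C\log N,\qquad N\ge n_Sn_A.
$$
*Then there is a finite family of models on common spaces, with $|\mathsf S|\le n_S$ and $|\mathsf A|\le n_A$, such that*
$$
\inf_{\widetilde R}\ \max_{\rm family}\ \mathbb E\|\widetilde R-R_{\rm LS}\|_\rho^2\ge c\lambda^2\left(\frac{n_Sn_A}N\right)^\theta.
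$$
*The infimum is over all estimators. Every member satisfies Assumption 4.1 with $\tau=\tau_0$ and has $\pi\ge c/|\mathsf A|$. If $n_A=32$, the members can be chosen to share one transition kernel.*

*Proof.* See Appendix C.4. ∎

**Remark 4.4.** The family with a common kernel satisfies the assumptions of [3, Theorem 4.5]. The reconstruction analysed there thus has squared error $O(|\mathsf S|\log N/N)$ at any fixed confidence level. This is consistent with Theorem 4.3, because that reconstruction uses $\Pi$, which depends on the unknown $\rho$. For $\gamma>\sqrt2-1$, learning the weights of the least-squares problem is polynomially harder than learning the policy.

### 4.3. Final result

Let $\mathfrak R_N(n_S,n_A,\tau)$ be the minimax risk over the models satisfying Assumption 4.1, maximized over spaces with $|\mathsf S|\le n_S$ and $|\mathsf A|\le n_A$.

**Theorem 4.5.** *(i) Fix $\gamma$, $\lambda$ and $\epsilon>0$. Let $N\to\infty$ with $n_A\ge32$, $n_S/\log N\to\infty$, $n_Sn_A\le N^{1-\epsilon}$, $\tau\to\infty$ and $\tau=N^{o(1)}$. Then*
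$$
\mathfrak R_N(n_S,n_A,\tau)=\left(\frac{n_Sn_A}N\right)^{\theta_\gamma+o(1)}.
$$
*(ii) No estimator, even one given $\mathrm P$, guarantees risk at most $\lambda^2\varepsilon$ for all $N$ exceeding a fixed polynomial in $|\mathsf S|$, $|\mathsf A|$, $\tau$, $H$, $1/\min\pi$ and $1/\varepsilon$.*

*Proof.* For (i), combine Theorem 4.2 with Theorem 4.3. In the latter, let $\theta\downarrow\theta_\gamma$, or take $\theta=1$ if $\theta_\gamma=1$.

For (ii), suppose that the polynomial has degree $q\ge1$. By Theorem 3.3, we can choose $\gamma$ and $\theta$ with $\theta_\gamma<\theta<1/q$. Use the family with a common kernel and $n_S=\lceil C\log N\rceil$. On it the assumed guarantee gives risk $O(N^{-1/q}\log N)$, which contradicts Theorem 4.3 for large $N$. ∎

## A. Technical proofs for Section 3

By Jensen's inequality, $\|x(\pm\theta)\|_{2/(1\pm\theta)}\le1$. The two exponents are conjugate, so $F(\theta)$ is finite and
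$$
\kappa(\theta)\ge1-2\gamma-\gamma^2. \tag{A.1}
$$

### A.1. A homogeneous inequality

**Lemma A.1.** *Let $|\theta|<1$ and $p=2/(1-\theta)$. If $X$ is $\mathcal G$-measurable and $\mathbb E|X'|^p\le\mathbb E|X|^p<\infty$, then*
$$
\mathbb E\Big[\big(X-\gamma\mathbb E[X'\mid\mathcal G]\big)\big(X^{\langle p-1\rangle}-\gamma\mathbb E[X'^{\langle p-1\rangle}\mid\mathcal G]\big)\Big]\ge\kappa(\theta)\,\mathbb E|X|^p.
$$

*Proof.* Suppose first that $X\ne0$ almost surely. Change the probability measure by the density $|X|^p/\mathbb E|X|^p$, which preserves conditional expectations given $\mathcal G$. Under the new measure, $U=(X'/X)^{\langle p/2\rangle}$ has second moment at most one. Moreover,
$$
U^{\langle1-\theta\rangle}=X'/X,\qquad U^{\langle1+\theta\rangle}=(X'/X)^{\langle p-1\rangle}.
$$
The left side therefore equals $F(\theta)\mathbb E|X|^p$ for this configuration. In general, replace $X$ by $X+\varepsilon\mathbf 1_{\{X=0\}}$ and let $\varepsilon\downarrow0$. ∎

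### A.2. Proof of Proposition 3.2

**Finite configurations.** Fix $\theta$ and a configuration. Approximate $U$ pointwise by simple variables $U_n$ with $|U_n|\le|U|$. Then $U_n^{\langle1\pm\theta\rangle}\to U^{\langle1\pm\theta\rangle}$ in $L_{2/(1\pm\theta)}$, so the values of $F(\theta)$ converge. For simple $U$, the variables $x(\pm\theta)$ are bounded. Replacing $\mathcal G$ by the $\sigma$-field of a fine quantization $B$ of this pair changes them by a uniformly small amount. It thus suffices to consider pairs $(B,U)$ with finitely many values.

Given $B=b$, minimize the second moment of $U$ over laws on the same support, keeping the total mass and $x(\pm\theta)$ fixed. This linear program has three equality constraints, so it has a solution with at most three atoms. Next minimize $F(\theta)$ over the law of $B$, subject to total mass one and $\mathbb EU^2\le1$. This program has a solution with at most two atoms. A single atom can be split in two.

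**Concavity.** For a finite configuration, $F$ extends to an even entire function that is bounded on vertical strips. We claim that
$$
\operatorname{Re}F(\theta+it)\ge\kappa(\theta),\qquad|\theta|<1,\ t\in\mathbb R. \tag{A.2}
$$
We use the classical device of averaging over rotations. Let $p=2/(1-\theta)$, let $\xi$ be an independent uniform point of the unit circle, and put $c_p=\mathbb E|\operatorname{Re}\xi|^p$. Rotation invariance gives, for complex $a,b$,
$$
\mathbb E\big[\operatorname{Re}(\xi a)\,(\operatorname{Re}(\xi b))^{\langle p-1\rangle}\big]=c_p\operatorname{Re}(a\bar b)|b|^{p-2},
$$
where the right side is zero if $b=0$.

Put $Y=U^{\langle1-\theta-it\rangle}$. Then $|Y|^p=U^2$ and $\bar Y|Y|^{p-2}=U^{\langle1+\theta+it\rangle}$. Apply Lemma A.1 to $X=\operatorname{Re}\xi$, $X'=\operatorname{Re}(\xi Y)$ and $\sigma(B,\xi)$. Expanding the product and using the last display gives $c_p\operatorname{Re}F(\theta+it)\ge c_p\kappa(\theta)$, which is (A.2).

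By the three-lines theorem for $e^{-F}$, the function $\theta\mapsto\inf_t\operatorname{Re}F(\theta+it)$ is concave. By (A.2), $\kappa$ is the infimum of these functions over finite configurations. It is therefore concave, and it is clearly even.

Finally, $F(0)\ge(1-\gamma\mathbb EU)^2\ge(1-\gamma)^2$, with equality for $U=1$. Concavity now gives (3.1). ∎

### A.3. Proof of Theorem 3.3

Write $\delta=1-\gamma$.

**The threshold.** If $\gamma\le\sqrt2-1$, then $\theta_\gamma=1$ by (A.1). Otherwise, let $\mathbb P(B=1)=\varepsilon=1-\mathbb P(B=0)$. Given $B=0$, let $U=\varepsilon$. Given $B=1$, let $U=\sqrt{1-\varepsilon^2}/\varepsilon$ with probability $\varepsilon$, and $U=-\varepsilon$ otherwise. Then $\mathbb EU^2\le1$, and
$$
F(1)=(1-\varepsilon)(1-\gamma)(1-\gamma\varepsilon^2)+\varepsilon\big(1+\gamma(1-2\varepsilon)\big)\Big(1-\gamma\tfrac{1-\varepsilon^2}{\varepsilon}+\gamma(1-\varepsilon)\varepsilon^2\Big).
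$$
As $\varepsilon\to0$, this tends to $1-2\gamma-\gamma^2<0$. For a fixed small $\varepsilon$, continuity makes $F$ negative on a neighbourhood of $1$. Hence $\theta_\gamma<1$.

**The upper bound.** We may assume $\delta<1/9$. We use the configuration behind Remark 3.5, with $\mathbb P(B=1)=\gamma\delta/4$. Given $B=0$, let $U=1$ with probability $\gamma$. Given $B=1$, let $U=4$ with probability $1/(4\gamma)$. In the remaining cases let $U=0$. Then $\mathbb EU^2\le\gamma+\delta=1$, and
$$
F(\theta)\le(1-\gamma^2)^2-\tfrac{\gamma\delta}4(2^\theta-2^{-\theta})^2\le\delta^2(1+\gamma)^2-\gamma\delta\theta^2\log^22.
$$
This is negative for $\theta\ge3\sqrt\delta$, because $(1+\gamma)^2/\gamma<4.1<9\log^22$.

**The lower bound.** We may assume $\gamma>\sqrt2-1$. Let $\theta\in(\theta_\gamma,1)$ and choose a finite configuration with $F(\theta)<0$. Then $F(\pm\theta_0)=0$ for some $\theta_0\in(0,\theta)$. Dividing by the two Blaschke factors and using the maximum principle, we get
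$$
F(0)\le\theta_0^2\sup_{|z|\le1}|F(z)|. \tag{A.3}
$$

Put $W=\mathbb E[(1-U)^2\mid\mathcal G]$. For $|z|\le1$ and $U\neq0$,
$$
|U^{\langle1+z\rangle}-U|\le|U|\big(e^{|\log|U||}-1\big)\le|1-U|+|1-U|^2.
$$
On $\{W\le1\}$ it follows that $|1-\gamma x(\pm z)|\le\delta+3\sqrt W$. On $\{W>1\}$ we have $\mathbb E[U^2\mid\mathcal G]\le4W$, so $|x(\pm z)|\le(4W)^{(1\pm\operatorname{Re}z)/2}$, and the product of the two factors in $F$ is at most $2(1+4W)$ in modulus. In both cases the product is at most $10(\delta^2+W)$.

Let $m=1-\gamma\mathbb EU\ge\delta$. Then $\mathbb EW\le2(1-\mathbb EU)=2(m-\delta)/\gamma$, which gives $|F(z)|\le20m/\gamma$. Since $F(0)\ge m^2$, (A.3) yields $\theta^2>\theta_0^2\ge\gamma\delta/20>\delta/49$. Now let $\theta\downarrow\theta_\gamma$. ∎

### A.4. Proof of Theorem 3.4(i)

Apply Lemma A.1 with $X=f(S)$, $X'=f(S')$ and $\mathcal G=\sigma(S,A)$. This gives
$$
\langle\mathcal Lf,f^{\langle p-1\rangle}\rangle_d=\langle\mathcal Mf,\mathcal M(f^{\langle p-1\rangle})\rangle_\rho\ge\kappa(\theta)\|f\|_p^p.
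$$
By Hölder's inequality, $\|\mathcal Lf\|_p\ge\kappa(\theta)\|f\|_p$. Replacing $\theta$ by $-\theta$ gives the same bound for the conjugate exponent, and hence for the adjoint of $\mathcal L$ on $L_p$.

Thus $\mathcal L$ is invertible on $L_p$, with inverse of norm at most $1/\kappa(\theta)$. This inverse agrees with the $L_2$ inverse because $L_p\subset L_2$. The first inequality of (3.2) follows from (2.1) and $\kappa(\theta)\le1$.

For the second, note that $\mathbb P(-\log\pi(A\mid S)>\log|\mathsf A|+t)\le e^{-t}$. Hence $\|\log\pi\|_p\le\log|\mathsf A|+\Gamma(p+1)^{1/p}\le\log|\mathsf A|+p$. ∎

## B. Proof of Theorem 4.2

All constants in this appendix are absolute. Fix $\theta\in(0,\theta_\gamma)$, and put $p=2/(1-\theta)$ and $\eta=|\mathsf S||\mathsf A|/N$. Write $R=R_{\rm LS}$ and $f=f_{\rm LS}$, and let $\mathfrak B$ be the right side of (3.2).

### B.1. Two estimates for the chain

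Call a set $E\subset\mathsf S\times\mathsf A$ *deficient* if $\widehat\rho(E)<\rho(E)/4$. The following bounds are standard (compare [10]), and we include a short proof.

**Lemma B.1.** *A sum of $n$ consecutive terms $g(Z_t,Z_{t+1})$ of the stationary chain has variance at most $9\tau n\,\mathbb Eg^2$. Moreover,*
$$
\mathbb P(E\text{ is deficient})\le e^{-N\rho(E)/(30\tau)}. \tag{B.1}
$$
*In particular, $\rho(E)\,\mathbb P(E\text{ is deficient})\le30\tau/N$.*

*Proof.* The operator $Q^n-\rho$ has norm at most $2$ on $L_1$ and at most $2\cdot4^{-\lfloor n/\tau\rfloor}$ on $L_\infty$. By interpolation, its $L_2$ norm is at most $2\cdot2^{-\lfloor n/\tau\rfloor}$. This bounds the correlation at lag $n+1$, and summation gives the variance bound.

It also gives $\|Q^{2\tau}g\|_\rho^2\le\frac14\|g\|_\rho^2+\frac34(\rho g)^2$. Let $V$ be multiplication by $e^{-\mathbf 1_E}$. By the Cauchy–Schwarz inequality,
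$$
\|Q^{2\tau}V\|^2\le1-\tfrac34(1-e^{-2})\rho(E)\le e^{-0.64\rho(E)}.
$$
Along $n$ times spaced $2\tau$ apart, we therefore have $\mathbb E\exp(-\sum\mathbf 1_E(Z_t))\le e^{-0.32n\rho(E)}$. Hölder's inequality over the $2\tau$ residue classes gives
$$
\mathbb Ee^{-N\widehat\rho(E)/(2\tau)}\le e^{-0.32N\rho(E)/(2\tau)}.
$$
Markov's inequality now proves (B.1). ∎

**Lemma B.2.** *Let $(g,\phi)$ be one of the following pairs of functions of $(s,a,s')$:*
$$
(f(s'),\,(s,a)),\qquad(R(s,a),\,s),\qquad(R(s,a),\,s').
$$
*Then $\mathbb E\big\|\mathbb E_{\widehat\mu}[g\mid\phi]-\mathbb E_\mu[g\mid\phi]\big\|_{\widehat\mu}^2\le C\tau\mathfrak B^2\eta^\theta$.*

*Proof.* Put $T=\mathfrak B\eta^{-1/p}$, $g_1=g\mathbf 1_{\{|g|>T\}}$ and $g_0=g-g_1$. Then $\|g_1\|_\mu^2\le T^{2-p}\mathfrak B^p=\mathfrak B^2\eta^\theta$.

At every observed triple, including the closing one, each of $g$ and $\phi$ separately has its law under $\mu$. By Jensen's inequality, both conditional means of $g_1$ thus have expected squared $\widehat\mu$-norm at most $\|g_1\|_\mu^2$.

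For the bounded part, let $\bar g=g_0-\mathbb E_\mu[g_0\mid\phi]$, so that $|\bar g|\le2T$. The squared error is
$$
\sum_{v:\ \widehat\mu(\phi=v)>0}\frac{\widehat\mu(\bar g\mathbf 1_{\{\phi=v\}})^2}{\widehat\mu(\phi=v)}.
$$
By cyclicity, each denominator is the empirical mass of a state or of a state–action pair.

A deficient cell contributes at most $4T^2\widehat\mu(\phi=v)\le T^2\mu(\phi=v)$. By Lemma B.1, the expectation of this contribution is at most $30\tau T^2/N$.

For a cell that is not deficient, separate the closing triple from the first $N-1$. The latter contribute to $\widehat\mu(\bar g\mathbf 1_{\{\phi=v\}})$ a centred variable of variance at most $36\tau T^2\mu(\phi=v)/N$, while the denominator is at least $\mu(\phi=v)/4$. The closing triple contributes at most $2T/N$, in a single cell whose denominator is at least $1/N$.

Summing over at most $|\mathsf S||\mathsf A|$ cells gives $C\tau T^2\eta=C\tau\mathfrak B^2\eta^\theta$. ∎

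### B.2. Error in the empirical norm

Hats on operators refer to $\widehat\mu$. On visited pairs,
$$
R=\widehat r+\widehat{\mathcal M}f+\xi,\qquad\xi=r-\widehat r+\gamma(\widehat{\mathrm P}-\mathrm P)f.
$$
Applying $\mathrm{Id}-\widehat\Pi$ gives $R-\widehat R=\widehat\Pi R+(\mathrm{Id}-\widehat\Pi)\xi$. Since $\widehat{\mathcal L}\succeq H^{-2}$,
$$
\|R-\widehat R\|_{\widehat\rho}^2\le H^2\|\widehat{\mathcal M}^*R\|_{\widehat d}^2+\|\xi\|_{\widehat\rho}^2.
$$
Lemma B.2 controls $(\widehat{\mathrm P}-\mathrm P)f$. It also controls $\widehat{\mathcal M}^*R$, because $\mathcal M^*R=0$.

For the policy term, write $\log(\widehat\pi/\pi)=\log(\widehat\rho/\rho)-\log(\widehat d/d)$ and use $u\log^2u\le(u-1)^2$. By Lemma B.1,
$$
\mathbb E\|\widehat r-r\|_{\widehat\rho}^2\le2\lambda^2\,\mathbb E\Big[\sum_{s,a}\frac{(\widehat\rho-\rho)^2}\rho+\sum_s\frac{(\widehat d-d)^2}d\Big]\le36\lambda^2\tau\eta.
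$$
Altogether,
$$
\mathbb E\|R-\widehat R\|_{\widehat\rho}^2\le CH^2\tau\mathfrak B^2\eta^\theta. \tag{B.2}
$$

### B.3. Final rate

Let $\mathsf D$ be the set of deficient pairs. Outside $\mathsf D$ we have $\rho\le4\widehat\rho$, so (B.2) applies there. On $\mathsf D$, the inequalities of Hölder and Jensen give
$$
\mathbb E\|R\mathbf 1_{\mathsf D}\|_\rho^2\le\mathfrak B^2(\mathbb E\rho(\mathsf D))^\theta\le\mathfrak B^2(30\tau\eta)^\theta.
$$

Theorem 3.4(i), applied to $\widehat\mu$, gives $\|\widehat R\|_{L_p(\widehat\rho)}\le\mathfrak B$. Also $N\widehat\rho\ge1$ wherever $\widehat R\ne0$. Since $2/p=1-\theta$, Hölder's inequality yields
$$
\|\widehat R\mathbf 1_{\mathsf D}\|_\rho^2\le\sum_{z\in\mathsf D}\rho(z)(N\widehat\rho(z))^{1-\theta}\widehat R(z)^2\le\mathfrak B^2N^{1-\theta}\Big(\sum_{z\in\mathsf D}\rho(z)^{1/\theta}\Big)^\theta.
$$
By (B.1), the last sum has expectation at most $|\mathsf S||\mathsf A|(30\tau/(\theta N))^{1/\theta}$. Thus $\mathbb E\|\widehat R\mathbf 1_{\mathsf D}\|_\rho^2\le30\tau\mathfrak B^2\eta^\theta/\theta$. We conclude that
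$$
\mathbb E\|\widehat R-R\|_\rho^2\le C(H^2+\theta^{-1})\tau\mathfrak B^2\eta^\theta. \tag{B.3}
$$

Take $q=2+\log N$ and $\theta=\theta_\gamma(1-1/q)$. Then $\eta^\theta\le e\,\eta^{\theta_\gamma}$, $p\le2q$ and $\log|\mathsf A|\le q$. By (3.1), $\mathfrak B\le15\lambda H^2q^2$. By Theorem 3.3, $\theta^{-1}\le14\sqrt H$. Substitution in (B.3) finishes the proof. ∎

## C. Proofs of Theorems 3.4(ii) and 4.3

Until the last paragraph of this appendix, fix $\theta\in(\theta_\gamma,1)$. Constants depend only on $\gamma$ and $\theta$.

### C.1. A configuration on a lattice

**Lemma C.1.** *There are $h>0$, an integer $J\ge1$, a number $\theta_0\in(0,\theta)$ and a finite configuration $(B,U)$ with the following properties.*

*(a) The variable $B$ takes $16$ values, with probabilities $\nu(b)>0$.*

*(b) We have $\mathbb P(U=0)>0$. On $\{U\ne0\}$, $U^2=e^{hK}$ for an integer $K$ with $|K|\le J$.*

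*(c) For each $I\subset\mathbb Z$, there is an involution $\iota_I$ of the range of $B$ such that the law of $U$ given $B=\iota_Ib$ is obtained from its law given $B=b$ by reversing the sign on $\{K\in I\}$.*

*(d) $F(\theta_0)=0$.*

*Proof.* Proposition 3.2 gives a configuration $(B_0,U)$ with $F(\theta)<0$, where $B_0$ has two values and $U$ has at most three values given $B_0$. Round each nonzero $U^2$ down to an integer power of $e^h$, keeping the sign of $U$. Then replace $U$ by zero on an independent event of small positive probability.

For each value of $B_0$, list three distinct integers that include all possible values of $K$. Draw an independent $t\in\{\pm1\}^3$ with full support, equal to $(1,1,1)$ with probability close to one. Multiply $U$ by $t_i$ when $K$ is the $i$-th listed integer, and put $B=(B_0,t)$.

Properties (a)–(c) now hold, with $\iota_I$ reversing the coordinates of $t$ whose integers lie in $I$. None of the changes increases $\mathbb EU^2$, and $F(\theta)$ stays negative if they are small enough. Since $F(0)>0$, (d) follows by continuity. ∎

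Put $x_b=\mathbb E[U^{\langle1-\theta_0\rangle}\mid B=b]$. Property (c) with $I=\mathbb Z$ gives $\sum_bx_b=0$. The $x_b$ do not all vanish, since otherwise $F(\theta_0)\ge1-\gamma$. In particular, they are not all equal.

### C.2. The ladder model

Fix integers $m,k\ge1$ and a height $L>4J$, possibly infinite. The states are a root $o$ and the triples $(j,n,\sigma)$ with $1\le j\le m$, integer level $1\le n\le L$ and sign $\sigma=\pm1$. The actions are the $32k$ triples $(b,v,i)$, with $b$ in the range of $B$, $v\in\{0,1\}$ and $1\le i\le k$. The policy is
$$
\pi(b,v,i\mid s)=\nu(b)\,t_s(v)/k.
$$
Here $t_s$ is a law on $\{0,1\}$ with $t_s(1)\in[1/8,1/2]$, to be chosen in C.3. Thus $\pi\ge c/|\mathsf A|$.

**Transitions.** From $(j,n,\sigma)$ under $(b,v,i)$, draw $U$ from its law given $B=b$. Move to $(j,n+K,\sigma\operatorname{sgn}U)$ if $U\ne0$ and this state exists. Otherwise move to $o$. Set
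$$
d(o)=\frac23,\qquad d(j,n,\sigma)=\frac{D_n}{2m},\qquad D_n=\frac{e^{-hn}}{3\sum_{l=1}^Le^{-hl}}\asymp e^{-hn}.
$$
The flow into a state $s\ne o$ from non-root states is at most $d(s)\mathbb EU^2\le d(s)$. Let the root supply the remaining flow into $s$, with the same transition law for all actions, and otherwise stay at $o$. This requires total flow at most $1/3$, so the root stays put with probability at least $1/2$. The law $d$ is invariant by construction.

**Mixing.** Under $\pi$, each state moves to $o$ with probability at least $\varepsilon_0=\min\{\mathbb P(U=0),1/2\}$. Doeblin's coupling gives $\|Q^n(z,\cdot)-\rho\|_{\rm TV}\le(1-\varepsilon_0)^{n-1}$. The mixing condition therefore holds with $\tau_0=1+\lceil\varepsilon_0^{-1}\log4\rceil$.

**Symmetries.** The joint law of $S$, $S'$ and the first coordinate of the action does not depend on the $t_s$. It is invariant under permutations of $j$ and under the reflection $\sigma\mapsto-\sigma$, which fixes $o$. Hence $\mathcal L$ does not depend on the $t_s$ and commutes with these maps. Below, "odd" and "even" refer to the reflection.

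### C.3. The least-squares reward of the ladder

Define the odd function $g(j,n,\sigma)=\sigma e^{(1-\theta_0)hn/2}$, with $g(o)=0$. It belongs to $L_2(d)$, also when $L=\infty$. By symmetry, $\mathcal Mg$ and $\mathcal Lg$ vanish at the root. Since jumps between levels are bounded, $|\mathcal Mg|\le C|g|$ and $|\mathcal Lg|\le C|g|$.

At levels $J<n\le L-J$,
$$
\mathcal Mg(s,(b,v,i))=g(s)(1-\gamma x_b). \tag{C.1}
$$
Let $s$ have level $2J<n\le L-2J$. The predecessor that reaches $s$ through a value $U\ne0$ has mass $d(s)U^2$, and $g$ equals $g(s)U^{\langle\theta_0-1\rangle}$ there. Therefore
$$
\mathbb E[\mathcal Mg\mid S'=s]=g(s)\,\mathbb E\big[(1-\gamma x_B)U^{\langle1+\theta_0\rangle}\big],
$$
and so $\mathcal Lg(s)=g(s)F(\theta_0)=0$.

It follows that $\mathcal Lg=w_-+w_+$, where $w_\pm$ are odd, do not depend on $j$, and are supported on the lowest and the highest $2J$ levels respectively. They satisfy
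$$
\|w_-\|_\infty\le C,\qquad\|w_+\|_d\le Ce^{-\theta_0hL/2},
$$
with $w_+=0$ if $L=\infty$.

**Choice of the policy.** On functions of the state alone, $\mathcal M^*\chi=\chi-\gamma\mathbb E[\chi(S)\mid S'=\cdot\,]$, and this operator does not depend on the $t_s$. A Neumann series gives an odd $\chi$ with $\mathcal M^*\chi=w_-$ and $\|\chi\|_\infty\le C$.

Fix a constant $\zeta>0$ with $\zeta\|\chi\|_\infty\le1/10$. Choose $t_s(1)\in[1/8,1/2]$ so that
$$
\mathcal H(t_s)=\tfrac12+\zeta\chi(s).
$$
This is possible because the binary entropy is below $0.4$ at $1/8$ and above $0.6$ at $1/2$.

The coordinate $v$ does not affect transitions, so we may average over it when computing $\mathcal M^*r$. This gives
$$
\mathcal M^*r=\lambda\mathcal M^*\big(\log\nu(b)-\log k-\tfrac12\big)-\lambda\zeta w_-.
$$
The first term is even. By (2.1), the odd part of $f_{\rm LS}$ is therefore
$$
\lambda\zeta\mathcal L^{-1}w_-=\lambda\zeta(g-\mathcal L^{-1}w_+). \tag{C.2}
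$$

**The reward at level $\ell$.** Let $L=2\ell$ or $L=\infty$, and put $G=e^{(1-\theta_0)h\ell/2}$. By symmetry, $|\mathcal L^{-1}w_+|$ is constant on each level. At a level $n$ with $|n-\ell|\le J$, it is thus at most
$$
H^2\|w_+\|_d\,D_n^{-1/2}\le CGe^{-\theta_0h\ell/2}.
$$
Write $s_j^\pm=(j,\ell,\pm1)$. We have $|r(s_j^+,a)-r(s_j^-,a)|\le\lambda\log8$. Together with (C.1) and (C.2), this shows that, for $a=(b,v,i)$,
$$
R_{\rm LS}(s_j^+,a)-R_{\rm LS}(s_j^-,a)=2\lambda\zeta G\,(1-\gamma x_b+o(1))\qquad\text{as }\ell\to\infty, \tag{C.3}
$$
uniformly in $m,k,j,a$.

**Proof of Theorem 3.4(ii).** We may assume $p<\infty$. Take $\theta=1-2/p$, $m=k=1$ and $L=\infty$. Some $x_b$ is nonpositive, so (C.3) gives $\|R_{\rm LS}\|_p^p\ge c\lambda^pD_\ell G^p$ for all large $\ell$. The right side tends to infinity, because $p(1-\theta_0)/2>1$. ∎

### C.4. Proof of Theorem 4.3

Put $y=N/(n_Sn_A)\ge1$. For a large constant integer $\ell_0$, choose
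$$
\ell=\ell_0+\Big\lceil\frac{\theta\log y}{\theta_0h}\Big\rceil,\qquad L=2\ell,\qquad m=\Big\lfloor\frac{n_S}{5\ell}\Big\rfloor,\qquad k=\Big\lfloor\frac{n_A}{32}\Big\rfloor.
$$
The condition $n_S\ge C\log N$ ensures $m\ge1$. The ladder has $1+4m\ell\le n_S$ states. Write $R$ for its least-squares reward, and let $\bar\rho$ be the product of $d$ and the uniform law on $\mathsf A$.

A *relabelling* is a bijection of $\mathsf S\times\mathsf A$ of the form $T(s,a)=(\varphi(s),\psi_s(a))$. It carries the ladder to an isomorphic model, with trajectory $(TZ_t)$ and least-squares reward $R\circ T^{-1}$. The mixing time and the smallest action probability are unchanged.

We construct disjoint sets $E_1,\dots,E_{mk}$ and involutive relabellings $T_u$ that preserve $d$, equal the identity outside $E_u$, and satisfy
$$
\rho(E_u)\le\frac{CD_\ell}{mk},\qquad\|R-R\circ T_u\|_{\bar\rho}^2\ge\frac{c\lambda^2G^2D_\ell}{mk}. \tag{C.4}
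$$

**Unknown kernel.** Choose $b,b'$ with $x_b\ne x_{b'}$. Let $u=(j,i)$, $a=(b,0,i)$ and $a'=(b',0,i)$. Subtracting (C.3) for $a'$ from (C.3) for $a$ shows that $|R(s,a)-R(s,a')|\ge c\lambda G$ for some $s\in\{s_j^+,s_j^-\}$. Let $E_u=\{(s,a),(s,a')\}$, and let $T_u$ exchange these two pairs. Then (C.4) holds.

**Known kernel.** Here $k=1$ and $u=j$. Let $E_j$ consist of the pairs whose state is $(j,n,\sigma)$ with $|n-\ell|\le J$. Define $T_j$ on $E_j$ as follows.

- At level $\ell$, reverse $\sigma$ and replace $b$ by $\iota_{\mathbb Z\setminus\{0\}}b$.
- At a level $n\ne\ell$, keep the state and replace $b$ by $\iota_{\{\ell-n\}}b$.

In both cases, the sign of the next state is reversed exactly when that state has level $\ell$. The transitions from the root are symmetric in $\sigma$. Hence $\mathrm P(\varphi(s')\mid T_j(s,a))=\mathrm P(s'\mid s,a)$, where $\varphi$ exchanges $s_j^+$ and $s_j^-$. The relabelled model therefore has the same kernel.

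The map $T_j$ permutes the actions, and $\sum_bx_b=0$. By (C.3), the uniform average over $a$ of $(R-R\circ T_j)(s_j^+,a)$ is $2\lambda\zeta G(1+o(1))$. Jensen's inequality gives (C.4).

**Reduction to testing.** We follow Assouad's method [16]. For $\omega\in\{0,1\}^{mk}$, relabel the ladder by $\prod_uT_u^{\omega_u}$. The resulting stationary law satisfies $\rho_\omega\ge c\bar\rho$, and the resulting reward $R_\omega$ equals $R\circ T_u^{\omega_u}$ on $E_u$.

Let $\omega$ and $\omega'$ differ only in coordinate $u$, and generate both samples from one trajectory of the ladder. They agree unless that trajectory visits $E_u$. Since $y\le e^{h\ell\theta_0/\theta}$, their total variation distance is at most
$$
N\rho(E_u)\le Cy\ell e^{-h\ell}\le C\ell e^{-(1-\theta_0/\theta)h\ell}\le\tfrac12,
$$
provided $\ell_0$ is large enough. Every estimator therefore satisfies
$$
\mathbb E_\omega\|(\widetilde R-R_\omega)\mathbf 1_{E_u}\|_{\bar\rho}^2+\mathbb E_{\omega'}\|(\widetilde R-R_{\omega'})\mathbf 1_{E_u}\|_{\bar\rho}^2\ge\tfrac14\|R-R\circ T_u\|_{\bar\rho}^2.
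$$
Average over $\omega$, sum over $u$ and apply (C.4). The maximal risk is at least
$$
c\lambda^2G^2D_\ell\ge c\lambda^2e^{-\theta_0h\ell}\ge c\lambda^2y^{-\theta}.
$$

**The case $\theta=1$.** Let the next state be uniform on $n_S$ points, whatever the current state and action. Use the actions $(i,\pm)$ with $1\le i\le k=\lfloor n_A/2\rfloor$. For signs $\omega_{si}$, put
$$
\pi_\omega((i,\pm)\mid s)=\frac{1\pm\beta\omega_{si}}{2k},\qquad\beta^2=\frac{n_Sk}{5N}\le\frac1{10}.
$$
These models share one kernel and have $\tau=1$. Shaping does not depend on the action, so
$$
R_\omega(s,(i,+))-R_\omega(s,(i,-))=\lambda\omega_{si}\log\frac{1+\beta}{1-\beta}.
$$
Neighbouring sample laws have Kullback–Leibler divergence $\frac{N\beta}{n_Sk}\log\frac{1+\beta}{1-\beta}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. The same averaging gives risk at least $c\lambda^2\beta^2\ge c\lambda^2/y$. ∎

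## D. Further extensions and interpretations

**The source of the heavy tails.** Let $\mathrm K$ be the state kernel under $\pi$. For deterministic dynamics $\mathrm P^*\mathrm P=\mathrm{Id}$, so
$$
\mathcal L=(1+\gamma^2)\mathrm{Id}-\gamma(\mathrm K+\mathrm K^*).
$$
A Neumann series bounds the inverse of this operator by $H^2$ on every $L_p$, including $L_\infty$. Heavy tails therefore require random transitions.

For arbitrary dynamics, the same operator arises if $f$ is chosen to minimize $\mathbb E(r(S,A)+f(S)-\gamma f(S'))^2$, a transition-level criterion in the spirit of [8]. The resulting compatible reward $r+\mathcal Mf$ has $L_p$ norm at most $(1+4H^2)\|r\|_p$ for all $p$. The heavy tails of $R_{\rm LS}$ thus come from averaging over $S'$ before squaring.

**Very small state spaces.** The condition $n_S\ge C\log N$ in Theorem 4.3 has the right order. If $\sigma_1,\dots,\sigma_{|\mathsf S|}\ge H^{-2}$ are the eigenvalues of $\mathcal L$, then telescoping and the Cayley–Hamilton theorem give
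$$
\mathcal L^{-1}=\sum_i\sigma_i^{-1}\prod_{j<i}(\mathrm{Id}-\mathcal L/\sigma_j).
$$
Hence $\mathcal L^{-1}$ and $\widehat{\mathcal L}^{-1}$ have norm at most $(1+4H^2)^{|\mathsf S|}$ on every $L_p$. With this bound in place of $1/\kappa(\theta)$, (B.3) holds for every $\theta\in(0,1)$. For fixed $\gamma,\tau,|\mathsf A|$ and $|\mathsf S|=o(\log N)$, the risk is therefore at most $N^{-1+o(1)}$.

**Remaining questions.** We have not decided whether the moment bound holds at $p=p_\gamma$, and we have no closed form for $\theta_\gamma$ above the threshold. The power of $H$ in Theorem 4.2 and the number $32$ of actions have not been optimized.
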